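# A Short Proof of Stable Blind Deconvolution from Additional Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk and Hassibi showed that a semidefinite program stably recovers two real signals from their noisy auto- and cross-correlations. We derive their stability theorem from a single identity on the unit circle, without a restricted isometry estimate on the tangent space. The proof also covers complex signals. It gives the stability constant $8\sqrt N/\lambda$, where $N$ is the total signal length and $\lambda$ is the spectral gap of the dual certificate. The power of $\lambda$ is optimal. We also bound the constant by the zero separation of the signals.

## 1. Introduction

Blind deconvolution asks for two signals, such as a message and an unknown channel, given their convolution. The convolution alone does not determine them. For multi-channel systems, identifiability was tied to the absence of common zeros in [1]. Joint measurements of auto- and cross-correlations appear in vectorial phase retrieval [2]. Jaganathan and Hassibi [3] lifted such measurements to a *semidefinite program* (SDP) and built a dual certificate $W$ from a Sylvester matrix. This gave exact recovery for almost all signals. In [4] the result was extended to every coprime pair with non-zero end coefficients. Uniqueness for the underlying factorization problem is characterized in [5].

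Stability is the main theorem of Walk and Hassibi [6, Thm. 2]. For real signals of total length $N$ and noise $n$, they bound the error of the SDP by $C\|n\|$ with

$$
C\le 2N\left(\frac{23N^2}{\lambda_2(W)\sqrt{\lambda_2(W_-)}}+\frac1{\lambda_2(W)}+\frac{4\sqrt2}{\sqrt{\lambda_2(W_-)}}\right).\tag{1}
$$

Here $W_-$ is the certificate obtained after reversing the second signal. Their proof, the only one we know of, follows the scheme of [7], [8]. Its core is a local *restricted isometry property* (RIP). This takes a Toeplitz-plus-Hankel representation, a second Sylvester matrix and a constrained eigenvalue minimization. A separate Toeplitz computation expands $W$ in the measurement matrices. The complex case is deferred there.

In this work we prove $C\le 8\sqrt N/\lambda_2(W)$ for real and complex signals, using none of these steps. This implies (1). At each frequency we multiply the $2\times2$ residual by a row vector that annihilates the true signal, and we read the error off the product.

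Several ingredients are taken from earlier work. The certificate is that of [3] and rests on the cross relation of [1]. The matrix polynomial form of the data is standard, see [5]. The splitting of the error and Step 1 of the proof are the usual certificate argument [6]–[8]. For interferometric data, a spectral gap and positivity were used in [9] to bound the error by the square root of the noise. The new part is Step 2, which gives a linear bound and replaces the local RIP.

### A. Notation

Coordinates are indexed from $0$, and $e_k$ are the standard unit vectors. We write $y^-$ for the time-reversal of $y$ and $[y_1,y_2]$ for the stacked column vector. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, so $\|AB\|\le\|A\|\|B\|$. Eigenvalues of Hermitian matrices are ordered as $\lambda_1\le\lambda_2\le\cdots$.

The polynomial of $y\in\mathbb C^L$ is $y(z)=\sum_k y_kz^{L-1-k}$. For a function $f$ on the unit circle, $\int f$ is its mean value. Parseval's identity then reads $\int|y(z)|^2=\|y\|^2$.

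## 2. Deconvolution from Correlations via SDP

Let $x=[x_1,x_2]\ne0$ with $x_i\in\mathbb C^{N_i}$, $N_i\ge1$ and $N=N_1+N_2$. Split a Hermitian $N\times N$ matrix $X$ into blocks $X_{ij}$ of size $N_i\times N_j$. The measurement map $\mathcal A$ of [6] lists the $4N-4$ sums along the diagonals of these blocks:

$$
\mathcal A_{i,j,k}(X)=\sum_{l-m=k-N_j+1}(X_{ij})_{l,m},\qquad 0\le k\le N_i+N_j-2 .\tag{2}
$$

Thus $\mathcal A(xx^*)$ consists of the four correlations $x_i*\overline{x_j^-}$. Given $b=\mathcal A(xx^*)+n$ with $n\in\mathbb C^{4N-4}$, the *denoised SDP* is

$$
\min_{X\succeq0}\ \|\mathcal A(X)-b\| .\tag{3}
$$

To pass to the frequency domain, define for $|z|=1$ the $2\times N$ matrix $V=V(z)$ by

$$
V[y_1,y_2]=\begin{pmatrix}y_1(z)\\ y_2(z)\end{pmatrix}.
$$

Then $\|V\|^2=N$, and $\int\|VM\|^2=\|M\|^2$ for every matrix $M$ with $N$ rows. The $(i,j)$ entry of $VXV^*$ is $\sum_k\mathcal A_{i,j,k}(X)z^{N_i-1-k}$. Hence

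$$
\int\|VXV^*\|^2=\|\mathcal A(X)\|^2 .\tag{4}
$$

## 3. Stability Analysis

### A. The Dual Certificate on the Unit Circle

Put $\tilde x=x/\|x\|=[\tilde x_1,\tilde x_2]$. The $(N-1)\times N$ *Sylvester matrix* $S$ and the *dual certificate* $W$ are given by

$$
S[y_1,y_2]=\tilde x_2*y_1-\tilde x_1*y_2,\qquad W=S^*S .
$$

In [6] a zero row is appended to $S$, which does not change $W$. We abbreviate $\lambda=\lambda_2(W)$. On the unit circle define a column $p$ and two rows $u$ and $s$ by

$$
p=V\tilde x=\begin{pmatrix}p_1\\p_2\end{pmatrix},\qquad u=(p_2,\,-p_1),\qquad s=uV .
$$

They satisfy

$$
s\tilde x=up=0,\qquad \|u\|=\|p\| .\tag{5}
$$

The function $sy=p_2\,y_1(z)-p_1\,y_2(z)$ is the polynomial of $Sy$. Therefore $W\tilde x=0$, and

$$
\lambda\|y\|^2\le y^*Wy=\int|sy|^2\qquad\text{for all } y\perp\tilde x .\tag{6}
$$

Summing the squared column norms of $S$ gives

$$
(N-1)\lambda\le\operatorname{tr}W=N_1\|\tilde x_2\|^2+N_2\|\tilde x_1\|^2\le\max\{N_1,N_2\},\tag{7}
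$$

so $\lambda\le1$.

*Remark.* If $x_{1,0}x_{2,0}\ne0$ and $p_1,p_2$ are coprime, then $\lambda>0$. Indeed, $Sy=0$ forces $p_1$ to divide $y_1(z)$. Comparing degrees shows that $y$ is a multiple of $\tilde x$.

### B. Stability of the SDP

**Theorem 1 (Stability: real and complex case).** *Let $x=[x_1,x_2]\in\mathbb C^N$ be non-zero with $\lambda_2(W)>0$, and let $b=\mathcal A(xx^*)+n$ for any $n\in\mathbb C^{4N-4}$. Then every solution $\hat X$ of (3) satisfies*

$$
\|\hat X-xx^*\|\le C\|n\|\qquad\text{with}\qquad C=\frac{8\sqrt N}{\lambda_2(W)} .\tag{8}
$$

*Proof.* Put $H=\hat X-xx^*$, $\varepsilon=\|\mathcal A(H)\|$ and $\eta=\sqrt N\varepsilon/\lambda$. Since $xx^*$ is feasible in (3), we have $\|\mathcal A(\hat X)-b\|\le\|n\|$. Hence $\varepsilon\le2\|n\|$, and it suffices to show $\|H\|\le4\eta$.

Let $Q=I-\tilde x\tilde x^*$. Since $QHQ=Q\hat XQ$, we can write

$$
H=c\,\tilde x\tilde x^*+y\tilde x^*+\tilde xy^*+BB^*,\tag{9}
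$$

where $c=\tilde x^*H\tilde x$, $y=QH\tilde x$ and $B=Q\hat X^{1/2}$. The vector $y$ and the columns of $B$ are orthogonal to $\tilde x$.

Let $E=VHV^*$ and $h=\|E\|$, so that $\int h^2=\varepsilon^2$ by (4). For every matrix $M$ with $N$ rows, Cauchy–Schwarz gives

$$
\int\|VM\|^2h\le\sqrt N\,\|M\|\int\|VM\|\,h\le\sqrt N\varepsilon\|M\|^2=\lambda\eta\|M\|^2 .\tag{10}
$$

Now multiply (9) by $s$ on the left and by $V^*$ on the right. By (5) we obtain the key identity

$$
uE=(sy)\,p^*+(sB)(VB)^* .\tag{11}
$$

*Step 1: the matrix $B$.* Multiply (11) on the right by $u^*$. By (5),

$$
\|sB\|^2=uEu^*\le\|p\|^2h .\tag{12}
$$

Apply (6) to the columns of $B$, and (10) with $M=\tilde x$. This gives $\lambda\|B\|^2\le\int\|sB\|^2\le\lambda\eta$, so $\|B\|^2\le\eta$.

*Step 2: the vector $y$.* By (11), (12) and $\|u\|=\|p\|$,

$$
|sy|\,\|p\|\le\|uE\|+\|sB\|\|VB\|\le\|p\|\big(h+\sqrt h\,\|VB\|\big).
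$$

The factor $\|p\|$ cancels, which leaves

$$
|sy|\le h+\sqrt h\,\|VB\| .
$$

This also holds where $p=0$, because $s=0$ there. Take $L^2$ norms on the circle, and use (6) and (10) with $M=B$:

$$
\sqrt\lambda\,\|y\|\le\varepsilon+\sqrt{\lambda\eta}\,\|B\|\le\varepsilon+\sqrt\lambda\,\eta .
$$

Since $\lambda\le1$, we have $\varepsilon\le\sqrt\lambda\,\eta$. Thus $\|y\|\le2\eta$.

*Step 3: the scalar $c$.* The traces of $H_{11}$ and $H_{22}$ are two of the entries of $\mathcal A(H)$. Hence $|\operatorname{tr}H|\le\sqrt2\,\varepsilon\le\eta$. Taking the trace in (9) gives $c=\operatorname{tr}H-\|B\|^2$, so $|c|\le2\eta$.

The four terms in (9) are mutually orthogonal. Therefore

$$
\|H\|^2=c^2+2\|y\|^2+\|BB^*\|^2\le(4+8+1)\,\eta^2\le(4\eta)^2 .\qquad\blacksquare
$$

Theorem 1 contains [6, Thm. 2]. If $\lambda_2(W)$ or $\lambda_2(W_-)$ vanishes, the right side of (1) is infinite and there is nothing to prove. Otherwise, (7) applied to $[x_1,x_2^-]$ gives $\lambda_2(W_-)\le1$. The first term of (1) alone is then at least $46N^3/\lambda_2(W)$, which exceeds the constant in (8).

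*Remark.* For $n=0$ we recover the uniqueness theorem [4, Thm. 1]. Appendix B shows that the power of $\lambda_2(W)$ in (8) cannot be improved.

### C. Universal Stability Bound via Zero Separation

Let $N_1,N_2\ge2$ and $x_{1,0}x_{2,0}\ne0$. Denote the zeros of $x_1(z)$ by $\alpha_k$ and those of $x_2(z)$ by $\beta_l$, counted with multiplicity. Their *zero separation* is $\delta=\min_{k,l}|\alpha_k-\beta_l|$. Set

$$
r=|\tilde x_{1,0}|^{N_2-1}\,|\tilde x_{2,0}|^{N_1-1}\,\delta^{(N_1-1)(N_2-1)} .\tag{13}
$$

**Theorem 2.** *Under these assumptions, if $\delta>0$, then the SDP (3) is stable with constant $C\le8\sqrt N\,r^{-2}$.*

*Proof.* Lemma 1 in Appendix A gives $\lambda_2(W)\ge r^2$. Insert this in (8). $\blacksquare$

*Remark.* Theorem 2 is a corrected form of [6, Thm. 3]. With $\delta_-=\min_{k,l}|1/\overline{\alpha_k}-\beta_l|$, the bound printed there is

$$
C\le48N^3(\delta_-\delta^2)^{-N_1N_2}\,|\tilde x_{1,0}^3\tilde x_{2,N_2-1}|^{-N_1}\,|\tilde x_{2,0}|^{-3N_2}.\tag{14}
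$$

It follows from Theorem 2 when $N_1=N_2$ and $\delta,\delta_-\le1$, but it is false in general (Appendix B). Its derivation uses the exponents $N_1$, $N_2$, $N_1N_2$ where the resultant has those in (13).

With the exponents corrected, the estimate reads $C\le48N^3r^{-2}r_-^{-1}$, where $r_-$ is (13) for $[x_1,x_2^-]$. Theorem 2 implies this for all $N_1,N_2\ge2$, because $r_-^2\le\lambda_2(W_-)\le1$.

## 4. Conclusion

Stability of the SDP follows from the identity (11), Parseval's identity and the Cauchy–Schwarz inequality. The spectral gap of one Sylvester matrix controls the whole error, over both fields. In particular, no condition is needed on the reflected zeros or on the last coefficients of the signals. We have not determined whether the factor $\sqrt N$ in (8) is necessary.

## Appendix A. Spectral Gap of the Sylvester Matrix

We use the classical product formula for the resultant [10, Ch. IV, §8]. In the setting of Section 3-C, consider the $(N-2)\times(N-2)$ matrix whose columns are the $N_1-1$ shifts of $\tilde x_2$ and the $N_2-1$ shifts of $\tilde x_1$. Its determinant $R$ satisfies

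$$
|R|=|\tilde x_{1,0}|^{N_2-1}|\tilde x_{2,0}|^{N_1-1}\prod_{k,l}|\alpha_k-\beta_l|\ \ge\ r .
$$

The idea of bounding the gap by a determinant and a trace is that of [6, Lem. 2].

**Lemma 1.** *If $N_1,N_2\ge2$ and $x_{1,0}x_{2,0}\ne0$, then $\lambda_2(W)\ge|R|^2\ge r^2$.*

*Proof.* Let $S'$ be $S$ without its first column. The only non-zero entry in the first row of $S'$ is $-\tilde x_{1,0}$. Expanding along this row gives $|\det S'|=|\tilde x_{1,0}||R|$.

Write $\lambda_k=\lambda_k(W)$. Since $W\tilde x=0$, diagonalizing $W$ shows that its adjugate is $\lambda_2\cdots\lambda_N\,\tilde x\tilde x^*$. The top left entry of the adjugate is also $\det(S'^*S')=|\tilde x_{1,0}|^2|R|^2$. Hence, by the inequality of arithmetic and geometric means,

$$
|R|^2=\lambda_2\lambda_3\cdots\lambda_N\le\lambda_2\left(\frac{\operatorname{tr}W}{N-2}\right)^{N-2}\le\lambda_2 .
$$

The last step uses (7) and $\max\{N_1,N_2\}\le N-2$. $\blacksquare$

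## Appendix B. Two Remarks on the Stability Constant

Any $\hat X=xx^*+H\succeq0$ solves (3), with zero residual, for the noise $n=\mathcal A(H)$. Every valid stability constant therefore satisfies $C\|\mathcal A(H)\|\ge\|H\|$.

*The power of the gap is optimal.* Let $N_1\ge2$, $x_1=\gamma e_0$ and $x_2=\rho e_{N_2-1}$, where $0<\rho\le\gamma$ and $\gamma^2+\rho^2=1$. The rows of $S$ have disjoint supports, and the smallest row norm is $\rho$. Thus $\lambda_2(W)=\rho^2$. Take

$$
\hat X=vv^*+ww^*,\qquad v=[x_1/\sqrt2,\ \sqrt2\,x_2],\qquad w=[\gamma e_1/\sqrt2,\ 0].
$$

Then $H$ is diagonal. Its non-zero entries are $-\gamma^2/2$ and $\gamma^2/2$ in the first block, and $\rho^2$ in the second. Hence $\|\mathcal A(H)\|=\rho^2$ and $\|H\|^2=\gamma^4/2+\rho^4\ge1/3$. It follows that

$$
C\ge\frac1{\sqrt3\,\lambda_2(W)},
$$

and $\lambda_2(W)$ can be arbitrarily small.

*A counterexample to (14).* The choice $H=e_0e_0^*$ shows that $C\ge1$ for every signal. Now take $x_1=(\theta,1)^T$ and $x_2=(1,1)^T$ with $0<\theta<1$. Then $\delta=(1-\theta)/\theta$ and $\delta_-=1-\theta$, so the hypotheses of [6, Thm. 3] hold. The right side of (14) equals

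$$
3072\,\theta^2\,(3+\theta^2)^7(1-\theta)^{-12},
$$

which tends to $0$ as $\theta\to0$.
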